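# Estimating Path Probabilities from Pre-image Weights: Sharp Bounds for Uniform Priors and Convex Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathtt S^3$ sampler of Nori, Hur, Rajamani and Samuel estimates the probability of a program path by the harmonic mean of weights that a pre-image analysis attaches to posterior runs. We determine how many runs this takes, and how far any other use of the weights can improve on it, for paths with $n$ independent uniform draws and a convex observation. For a fixed relative error, $\exp((\frac12+o(1))n^2)$ runs suffice on every such path. No function of the weights of independent posterior runs does better in the worst case. For fixed $n\ge3$, the optimal error after $\kappa$ such runs has order $\kappa^{-1/n}$, and the harmonic mean attains it. If the weights of forward runs are also recorded, the optimal cost for a fixed error drops to $(\Theta(n/\log n))^n$. The upper bounds come from an extremal inequality: the program that observes its draws to be sorted maximizes every $f$-divergence between forward and posterior runs. The lower bounds use total positivity to build polytopes with different volumes and almost the same weights. They apply to rules that see only the weights, and place no limit on the number of inequalities in a program.

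## 1 Introduction

A probabilistic program draws random values and conditions on observations about them. When the program branches, its expected output is an average of the expected outputs of its paths, weighted by the probabilities of those paths. An inference algorithm that treats paths separately must therefore estimate these probabilities.

The $\mathtt S^3$ algorithm of Nori et al. [17] obtains them as a by-product of sampling. A pre-image analysis restricts each draw to the values that can still satisfy the observations. The *weight* of a run is the product of the prior probabilities of these restrictions. The algorithm samples the posterior of each path by Metropolis-Hastings (MH) and returns the harmonic mean of the weights. Nori et al. prove that this converges to the probability of the path, but give no rate.

Harmonic means are known to converge slowly, so it is natural to look for a better formula. We settle how much can be gained for paths with $n$ independent uniform draws and a convex observation. There are three results:

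1. For a fixed relative error, the harmonic mean needs at most $\exp((\frac12+o(1))n^2)$ runs. This holds both for independent posterior runs and, after burn-in, for the MH sampler of $\mathtt S^3$ with any fixed proposal variance.
2. Every rule that reads only the weights of independent posterior runs needs as many in the worst case, with the same constant $\frac12$. The harmonic mean has the optimal leading exponent at every accuracy $\varepsilon\le\frac12$, and the optimal rate $\kappa^{-1/n}$ in every fixed dimension $n\ge3$.
3. A rule that also reads the weights of *forward* runs, which $\mathtt S^3$ performs only to discover paths, needs just $(\Theta(n/\log n))^n$ independent runs for a fixed error. This too is optimal.

The lower bounds hold for conjunctions of linear inequalities, of unrestricted length. They do not apply to algorithms that inspect the sampled values or the program text.

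Section 2 defines the programs and their weights. Section 3 states the results, which are proved in the appendices. Section 4 evaluates the harmonic mean on three short programs.

**Related work.** Averaging the weights of forward runs goes back at least to Knuth [14], and Chaganty et al. [5] use pre-images for importance sampling of programs. Later path-based systems estimate path probabilities by adaptive importance sampling [19] or sequential Monte Carlo [11]. The estimator in $\mathtt S^3$ belongs to the family of Newton and Raftery [16] and Gelfand and Dey [10]. Our estimator for two kinds of runs is a form of bridge sampling, due to Bennett [2] and Meng and Wong [15].

Three analyses are closest to ours. Wolpert and Schmidler [18] derive stable limit laws for harmonic means in particular models. Chatterjee and Diaconis [6] show that an importance sampling average needs roughly the exponential of a Kullback-Leibler divergence in samples, and our analysis of the harmonic mean uses their truncation argument. Both papers concern a fixed estimator. Block and Shetty [4] study the sample complexity of estimating normalizing constants under general $f$-divergence and coverage constraints. Lower bounds for such classes do not carry over to ours, because convexity severely restricts how weights can be distributed.

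The probability of a convex path is a volume. It can be approximated in polynomial time with membership queries [8]. Given random points rather than their weights, much faster rates are available in fixed dimension [1], while Eldan [9] proves a lower bound of $\exp(n^c)$ points for some $c>0$.

## 2 Convex Programs

A *convex program* of dimension $n$ has the form

```
x1 ~ Uniform(0,1); ... ; xn ~ Uniform(0,1);
observe((x1, ..., xn) in K)
```

where $K\subseteq[0,1]^n$ is a convex body. The bounds $0\le x_i\le1$ count as part of the observation. The program is *polyhedral* if $K$ is a polytope. Its probability is $Z=\operatorname{vol}K$.

The pre-image transformation of [17] restricts $x_i$ to the interval $I_i(x_1,\dots,x_{i-1})$ of values that can be extended to a point of $K$. Let $w_i$ be the length of this interval. The *weight* of a run is
$$\alpha(x)=w_1w_2\cdots w_n\le1 .$$

A *forward run* draws each $x_i$ in turn uniformly from $I_i$. Its law $q$ has density $1/\alpha$ on $K$. A *posterior run* has the uniform law $\pi$ on $K$. Hence, for every function $\varphi\ge0$,
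$$Z=\mathbf E_q[\alpha],\qquad \mathbf E_\pi[\varphi(\alpha)]=\frac1Z\,\mathbf E_q[\alpha\,\varphi(\alpha)].\tag{1}$$
In particular $\mathbf E_\pi[1/\alpha]=1/Z$. From the weights $\alpha_1,\dots,\alpha_\kappa$ of its posterior runs, $\mathtt S^3$ returns
$$\hat Z_{\rm H}=\frac{\kappa}{\sum_{j}1/\alpha_j}.$$

A *rule* is a possibly randomized function of a list of weights. It may depend on $n$ and $\varepsilon$. It is *$\varepsilon$-accurate* if, on every convex program of dimension $n$, its output $\hat Z$ satisfies $|\log(\hat Z/Z)|\le\varepsilon$ with probability at least $3/4$. We study two costs:

- $N_{\rm post}(n,\varepsilon)$ is the least $\kappa$ for which some $\varepsilon$-accurate rule reads the weights of $\kappa$ independent posterior runs.
- $N_{\rm both}(n,\varepsilon)$ is the same quantity when the rule also reads the weights of $\kappa$ independent forward runs.

The program $\textsf{Sorted}_n$ observes $1\ge x_1\ge\dots\ge x_n\ge0$. It has $Z=1/n!$ and $\alpha=x_1\cdots x_{n-1}$. In a forward run, $x_i=U_1\cdots U_i$ for independent uniform variables $U_j$. Thus $-\log\alpha$ has the law of
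$$S_n=\sum_{k=1}^{n-1}kE_k,$$
where the $E_k$ are independent exponential variables of mean one. Define $t_n(\varepsilon)$ by
$$\mathbf P(S_n>t_n(\varepsilon))=\varepsilon .$$
For $0<\varepsilon\le\frac12$, Lemma 2 in Appendix B gives
$$t_n(\varepsilon)=\frac{n^2}{2}+O\big(n^{3/2}\log(1/\varepsilon)\big),\qquad t_n(\varepsilon)\ge\frac n4\big(n+\log(1/\varepsilon)\big)\quad(n\ge100).\tag{2}$$

Logarithms are natural, and $c,C$ denote positive absolute constants. The distance between two laws always means total variation distance.

## 3 The cost of weighting a path

**Theorem 1** *Let $0<\varepsilon\le\frac12$.*

*(a) As $n\to\infty$, uniformly in $\varepsilon$,*
$$\log N_{\rm post}(n,\varepsilon)=\big(1+O(n^{-1/4})\big)\,t_n(\varepsilon).$$
*For fixed $\varepsilon$, this is $n^2/2+O(n^{7/4})$.*

*(b) For fixed $n\ge3$, $N_{\rm post}(n,\varepsilon)=\Theta(\varepsilon^{-n})$ as $\varepsilon\to0$.*

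*(c) For all large $n$,*
$$\Big(\frac{cn}{\log n}\Big)^n\le N_{\rm both}(n,\varepsilon)\le\frac{C}{\varepsilon^2}\Big(\frac{4n}{\log n}\Big)^n .$$

*The harmonic mean attains the upper bounds in (a) and (b). The lower bounds hold even for rules that need only be accurate on polyhedral programs.*

**Proof:** The upper bounds follow from Theorem 3, Equation 2 and Markov's inequality. For the lower bounds, suppose that two programs have $\log(Z_0/Z_1)>2\varepsilon$. No output is correct for both, so an $\varepsilon$-accurate rule requires their lists of weights to be at distance at least $\frac12$. Apply Theorem 4(a) with $\eta=2n^{-1/4}$, Theorem 4(b) with $\eta=4\varepsilon<1$, and Theorem 4(c). ■

### 3.1 The extremal program

The ratio $\alpha/Z$ is the density of $\pi$ with respect to $q$. The following theorem says that it is most spread out for $\textsf{Sorted}_n$. The proof applies Brunn's theorem and Berwald's inequality [3] once for each sample statement.

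**Theorem 2** *For every convex program of dimension $n$ and every convex $\Phi:(0,\infty)\to\mathbb R$,*
$$\mathbf E_q\,\Phi(\alpha/Z)\le\mathbf E\,\Phi\big(n!\,e^{-S_n}\big),$$
*with equality for $\textsf{Sorted}_n$. In particular, $\alpha\le n!\,Z$ on the interior of $K$.*

**Proof:** See Appendix A. ■

### 3.2 Two estimators

On a convex program, the MH sampler of [17] moves from $u$ by proposing each $v_i$ in turn from a Gaussian with mean $u_i$ and variance $\nu^2$, truncated to $I_i(v_1,\dots,v_{i-1})$. It then accepts or rejects the whole proposal. Put
$$\gamma=e^{-n/(2\nu^2)}/n! .$$

Algorithm 1 uses both kinds of runs. The function $A-B$ is continuous and nonincreasing, with limits $1$ and $-1$, so line 3 has a solution.

**Algorithm 1** BRIDGE

**Input:** Forward weights $\alpha'_1,\dots,\alpha'_\kappa$ and posterior weights $\alpha_1,\dots,\alpha_\kappa$.
**Output:** An estimate of $Z$.

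1. $A(z):=\frac1\kappa\sum_j\min(\alpha'_j/z,\,1)$
2. $B(z):=\frac1\kappa\sum_j\min(z/\alpha_j,\,1)$
3. **return** some $z>0$ with $A(z)=B(z)$

**Theorem 3** *Let $n\ge2$ and $0<\varepsilon\le\frac12$. The following hold for convex programs.*

*(a) With independent posterior runs, $\hat Z_{\rm H}$ is $\varepsilon$-accurate whenever*
$$\log\kappa\ge t_n(\varepsilon)+2\log(1/\varepsilon)+Cn^{3/2}.$$
*The same holds for the MH sampler with $\nu\ge n^{-1/4}$, started at any interior point, after a burn-in of $\lceil3/\gamma\rceil$ steps.*

*(b) For $n\ge3$ and independent posterior runs, $\mathbf E|Z/\hat Z_{\rm H}-1|\le C_n\kappa^{-1/n}$, where $C_n$ depends only on $n$. The same holds for the stationary MH sampler, with a constant that also depends on $\nu$.*

*(c) With independent runs, BRIDGE is $\varepsilon$-accurate whenever $\kappa\ge512\,\varepsilon^{-2}(4n/\log n)^n$.*

**Proof:** See Appendix B. ■

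### 3.3 Indistinguishable programs

By Equation 1, posterior runs almost never display very small weights. Suppose that, on all the remaining weights, the forward law of one program is $e^{-a}$ times that of another. The factor cancels from the posterior law, but it remains in $Z$.

The difficulty is to arrange this with convex bodies, to a precision of about $e^{-n^2/2}$. We append a few variables to a sorted program and bound them by a function of its weight. The function is chosen to produce the factor $e^{-a}$ exactly, and total positivity shows that the resulting body is convex.

**Theorem 4** *In each of the following cases there are two polyhedral programs of dimension $n$, with probabilities $Z_0$ and $Z_1$, that have the stated properties.*

*(a) Let $n^{-1/4}\le\eta\le\frac1{200}$ and $0<\varepsilon\le\frac12$. Then $\log(Z_0/Z_1)\ge0.9\,\varepsilon\eta^2\sqrt n$. The lists of $\kappa$ independent posterior weights are within distance $\frac1{10}$ whenever $\log\kappa\le(1-104\eta)\,t_n(\varepsilon)$.*

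*(b) Let $n\ge2$ and $0<\eta<1$. Then $Z_0/Z_1\ge1+\eta$. The lists of $\kappa$ independent posterior weights are within distance $\kappa\eta^n$.*

*(c) Let $n$ be large. Then $Z_0/Z_1\ge99$. The lists of $\kappa$ posterior and $\kappa$ forward weights, all independent, are within distance $\frac1{10}$ whenever $\kappa\le(cn/\log n)^n$.*

**Proof:** See Appendix C. ■

These bounds carry over to the final answer of $\mathtt S^3$. Consider

```
b ~ Bernoulli(1/2); if b then P else P'; return b
```

where `P` and `P'` are polyhedral programs of dimension $n$. The record that $\mathtt S^3$ keeps of each run consists of its weight and its return value.

**Corollary 1** *Let $n$ be large and $\kappa\le\exp(n^2/2-Cn^{7/4})$. No function of the records of $\kappa$ independent posterior runs per path estimates the expected output of every such program to within $0.48$ with probability $3/4$.*

**Proof:** Theorem 4(a) with $\varepsilon=\frac12$ and $\eta=4n^{-1/4}$ gives a pair with $Z_0/Z_1\ge99$. The two ways of placing it in the branches have expected outputs at least $0.99$ and at most $0.01$. The coin halves every weight, and the return value is constant on each path. The two collections of records are therefore within distance $\frac15$. ■

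## 4 Evaluation on Examples

The harmonic mean is already slow on simple programs, and dependence between stationary runs does not help. Let $\textsf{Ball}_n$ observe membership in the ball inscribed in the cube. This program is unchanged by reordering its variables.

**Proposition 1** *Let $\theta<\frac12$ for $\textsf{Sorted}_n$, or $\theta<\frac12(1-\log2)$ for $\textsf{Ball}_n$. Take $\kappa\le e^{\theta n^2}$ runs, each with law $\pi$ and with any dependence between them. Then $Z/\hat Z_{\rm H}\to0$ in probability as $n\to\infty$.*

**Proof:** Put $Y=Z/\alpha$, so that $\mathbf E_\pi Y=1$. With probability at least $1-1/n$, no run has $Y>n\kappa$. By Equation 1, the average of $Y\mathbf 1\{Y\le n\kappa\}$ over the runs has mean $q(Y\le n\kappa)$. It suffices to show that this tends to zero.

For $\textsf{Sorted}_n$, the forward law of $\log Y$ is that of $S_n-\log n!$.

For $\textsf{Ball}_n$, every section is a ball. The factorization in Appendix A gives $1/Y=\prod_{k<n}c_k(1-V_k^2)^{k/2}$, with independent $V_k$ uniform on $(-1,1)$ and $c_k\le k+1$ by Lemma 1. Also, $\mathbf E[-\log(1-V_k^2)]=2-2\log2$.

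In both cases, $\log Y$ has variance $O(n^3)$, and its mean exceeds $\log(n\kappa)$ by $\Omega(n^2)$. Chebyshev's inequality completes the proof. ■

For comparison, plain rejection sampling estimates the probability of $\textsf{Sorted}_n$ with $O(n!)$ runs. The arithmetic mean of forward weights needs $O(n!)$ runs on every convex program, since $\alpha\le n!\,Z$ gives $\mathbf E_q(\alpha/Z)^2\le n!$. Table 1 collects the bounds.

| Rule | Weights read | Worst-case number of runs |
|---|---|---|
| Harmonic mean ($\mathtt S^3$) | posterior | $\exp((\frac12+o(1))n^2)$ |
| Best possible | posterior | $\exp((\frac12+o(1))n^2)$ |
| Arithmetic mean | forward | $O(n!)$ |
| BRIDGE | both | $(\Theta(n/\log n))^n$ |
| Best possible | both | $(\Theta(n/\log n))^n$ |

Table 1: Convex programs, independent runs and fixed relative error.

The third example shows that the posterior upper bounds need a restriction on the priors. Let $x,y$ be standard Gaussians, and observe $y\ge0$ and $y\ge M(x-b)$. The weight is exactly $\frac12$ when $x\le b$, and it tends to zero as $M\to\infty$ when $x>b$. For any $\kappa$ and sufficiently large $M$, all $\kappa$ posterior weights equal $\frac12$ with probability close to one. Yet $Z$ tends to $\mathbf P(x\le b)/2$, which can be any number in $(0,\frac12)$. With Gaussian priors, no fixed number of posterior weights suffices even for two variables.

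## 5 Conclusion

For uniform priors and convex observations, no other formula applied to the weights of independent posterior runs improves on the worst-case exponent of the harmonic mean in $\mathtt S^3$. Recording forward weights does improve it, from $n^2/2$ to $n\log n-n\log\log n+O(n)$, and this is the limit for rules that read both kinds of weights.

Two questions remain open. One is whether the high-dimensional lower bounds for all rules hold with polynomially many linear inequalities. The other is how much a rule can learn from the dependence between consecutive MH weights.

## A Proof of Theorem 2

We begin with a form of Berwald's inequality [3], proved by the single-crossing argument of [13].

**Lemma 1** *Let $k\ge1$, and let $p$ be a probability density on $[0,1]$ with $p^{1/k}$ concave. Let $U$ be uniform on $[0,1]$. Then $p\le k+1$, and for every continuous convex $\Phi$ on $[0,\infty)$,*
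$$\mathbf E\,\Phi(p(U))\le\mathbf E\,\Phi\big((k+1)U^k\big).$$

**Proof:** Put $v=p^{1/k}$, $\bar v=\sup v$ and $b=(k+1)^{1/k}$. The function $\lambda(t)=\mathbf P(v(U)>t)$ is a chord length of the convex region under $v$. It is therefore concave on $[0,\bar v)$, with $\lambda(0)=1$. This gives $\lambda(t)\ge1-t/\bar v$ there, so $1=\mathbf E\,p(U)\ge\bar v^k/(k+1)$. Hence $\bar v\le b$.

The difference $\lambda(t)-\mathbf P(bU>t)$ vanishes at zero, is concave on $[0,\bar v)$, and is nonpositive afterwards. So it is first nonnegative and then nonpositive. The same is true of the difference between the tails of $p(U)$ and $(k+1)U^k$. This last difference has integral zero, since both variables have mean one. Integrating it over $[s,\infty)$ gives
$$\mathbf E(p(U)-s)_+\le\mathbf E\big((k+1)U^k-s\big)_+\qquad(s\ge0).$$
On $[0,k+1]$, $\Phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-s)_+$. The claim follows. ■

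We now prove the theorem. Let $V_i(x_1,\dots,x_i)$ be the $(n-i)$-dimensional volume of the section of $K$ with these first coordinates, so that $V_0=Z$ and $V_n=1$. Then
$$\frac\alpha Z=\prod_{i=1}^nR_i,\qquad R_i=\frac{w_iV_i}{V_{i-1}} .$$
Here $R_n=1$. For $i<n$, condition a forward run on $x_1,\dots,x_{i-1}$ and rescale $I_i$ to $[0,1]$. Then $R_i=p(U)$, where $p$ is a probability density by Fubini's theorem. Brunn's theorem says that the $k$-th root of the volume of parallel sections of a $(k+1)$-dimensional convex body is concave on its support. Thus $p^{1/(n-i)}$ is concave.

Let $R_i^*=(n-i+1)U_i^{n-i}$, with the $U_i$ independent of each other and of the run. Suppose first that $\Phi$ extends continuously to zero. Condition on $x_1,\dots,x_{i-1}$ and on $R^*_{i+1},\dots,R^*_n$. Lemma 1 gives
$$\mathbf E\,\Phi(R_1\cdots R_i\,R^*_{i+1}\cdots R^*_n)\le\mathbf E\,\Phi(R_1\cdots R_{i-1}\,R^*_i\cdots R^*_n).$$
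Chaining these inequalities proves the claim, since $\prod_iR_i^*$ has the law of $n!\,e^{-S_n}$. For general $\Phi$, replace it on $(0,1/j)$ by a supporting line at $1/j$, and use monotone convergence as $j\to\infty$.

Equality for $\textsf{Sorted}_n$ follows from the calculation in Section 2. Finally, Lemma 1 gives $R_i\le n-i+1$ at every interior point, so $\alpha\le n!\,Z$ there. ■

## B Proof of Theorem 3

The density $f$ of $S_n$ is a convolution of exponential densities. It is log-concave, and it is positive and smooth on $(0,\infty)$. The following lemma implies Equation 2.

**Lemma 2** *Let $n\ge2$, $0<\varepsilon\le\frac12$ and $b\ge1$. Then*
$$\Big|t_n(\tfrac12)-\frac{n(n-1)}2\Big|\le\frac{n^{3/2}}{\sqrt3},\qquad f(t_n(\varepsilon))\ge\frac{\varepsilon}{5n^{3/2}},\qquad t_n(\varepsilon/b)\le t_n(\varepsilon)+5n^{3/2}\log b .$$
*For $n\ge100$, also $t_n(\varepsilon)\ge n(n+\log(1/\varepsilon))/4$.*

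**Proof:** The variable $S_n$ has mean $\mu=n(n-1)/2$ and variance $\sigma^2\le n^3/3$. By Cantelli's inequality, its median is within $\sigma$ of $\mu$, and $\mathbf P(S_n>\mu-2\sigma)\ge\frac45$.

The hazard rate $f(s)/\mathbf P(S_n>s)$ is nondecreasing, by log-concavity. Its integral from $\mu-2\sigma$ to the median is at least $\log\frac85$. From the median onwards it is therefore at least $\log(\frac85)/(3\sigma)\ge1/(5n^{3/2})$. This gives the second inequality, and integration gives the third.

For $n\ge100$ we have $t_n(\varepsilon)\ge\mu-\sigma\ge0.4n^2$. Since $S_n\ge(n-1)E_{n-1}$, we also have $t_n(\varepsilon)\ge(n-1)\log(1/\varepsilon)$. Average these two bounds with weights $\frac23$ and $\frac13$. ■

**Independent runs.** Let $Y=Z/\alpha$ under $\pi$. It has mean one, and its sample mean is $\bar Y=Z/\hat Z_{\rm H}$. For $M>0$, Equation 1 and Theorem 2 give
$$\beta(M):=\mathbf E_\pi(Y-M)_+=\mathbf E_q(1-M\alpha/Z)_+\le\mathbf E(1-Mn!\,e^{-S_n})_+\le\mathbf P(S_n>\log M).$$
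Splitting $Y$ into $\min(Y,M)$ and $(Y-M)_+$, we obtain
$$\mathbf E|\bar Y-1|\le2\beta(M)+\sqrt{\mathbf E_\pi[\min(Y,M)^2]/\kappa}.\tag{3}$$

For part (a), take $\log M=t_n(\varepsilon/64)$ and $\kappa\ge M(32/\varepsilon)^2$. By Lemma 2, the hypothesis on $\kappa$ ensures this. Since $\mathbf E_\pi[\min(Y,M)^2]\le M$, the right side of Equation 3 is at most $\varepsilon/16$. With probability at least $7/8$ we then have $|\bar Y-1|\le\varepsilon/2$, and so $|\log\bar Y|\le\varepsilon$.

For part (b), write $S_n=S_{n-1}+(n-1)E_{n-1}$. Conditioning on $S_{n-1}$ gives
$$\beta(M)\le M^{-1/(n-1)}\,\mathbf E\,e^{S_{n-1}/(n-1)} .$$
The expectation is finite because every coefficient in $S_{n-1}$ is less than $n-1$. For $n\ge3$ it follows that
$$\mathbf E_\pi[\min(Y,M)^2]\le2\int_0^M\beta(u)\,du=O_n\big(M^{(n-2)/(n-1)}\big).$$
With $M=\kappa^{(n-1)/n}$, both terms in Equation 3 are $O_n(\kappa^{-1/n})$.

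**The MH sampler.** For interior points $u,v$, the proposal density satisfies
$$g(u,v)=\prod_{i=1}^n\frac{e^{-(v_i-u_i)^2/(2\nu^2)}}{\int_{I_i(v_1,\dots,v_{i-1})}e^{-(t-u_i)^2/(2\nu^2)}\,dt}\ \ge\ \frac{e^{-n/(2\nu^2)}}{\alpha(v)}\ \ge\ \frac\gamma Z .$$
Accepted moves have density $\min(g(u,v),g(v,u))\ge\gamma/Z$. The transition kernel is therefore $\gamma\pi+(1-\gamma)P'$, for a Markov kernel $P'$ that preserves $\pi$.

Since $P'$ is a contraction on $L^2(\pi)$, stationary correlations at lag $j$ are at most $(1-\gamma)^j$. Hence Equation 3 holds for the stationary chain with $\kappa$ replaced by $\gamma\kappa/2$. This proves the MH claim in (b).

For (a), $\nu\ge n^{-1/4}$ gives $\log(2/\gamma)=O(n^{3/2})$. After the burn-in, the chain is within distance $e^{-3}<\frac18$ of stationarity, so the total failure probability is at most $\frac14$.

**BRIDGE.** Put $\omega=\mathbf E_q\min(\alpha/Z,1)$. Apply Theorem 2 to $\Phi(t)=-\min(t,1)$ and use $n!\ge n^{n/2}$. This gives
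$$\omega\ge\mathbf P(S_n\le\log n!)\ge\prod_{k=1}^{n-1}\mathbf P\big(kE_k\le\tfrac12\log n\big)\ge\Big(\frac{\log n}{4n}\Big)^n .$$

By Equation 1, $\mathbf EB(z)=(z/Z)\,\mathbf EA(z)$. At $z=Ze^{\pm\varepsilon}$, both $A(z)$ and $B(z)$ are averages of independent variables in $[0,1]$ with mean at least $\omega/2$. By Chebyshev's inequality, all four averages have relative error at most $\varepsilon/4$, except with probability at most $128/(\kappa\omega\varepsilon^2)\le\frac14$.

Since $(1+\varepsilon/4)/(1-\varepsilon/4)<e^\varepsilon$, we then have $A>B$ at $Ze^{-\varepsilon}$ and $A<B$ at $Ze^{\varepsilon}$. Every solution of $A=B$ lies between these points. ■

## C Proof of Theorem 4

Part (b) is a geometric version of the usual two-point argument for heavy-tailed means [7]. For $0\le\eta<1$, consider
$$0\le x_1\le1,\qquad0\le x_i\le u:=\eta+(1-\eta)x_1\quad(2\le i\le n).$$
Here $\alpha=u^{n-1}$ and $Z=(1+\eta+\dots+\eta^{n-1})/n$. The posterior density of $u$ is proportional to $u^{n-1}$ on $[\eta,1]$, and its distance from the case $\eta=0$ is $\eta^n$. Comparing these two programs proves (b).

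For parts (a) and (c) we need four lemmas. Write $n=m+J$ with $m\ge3$ and $J\ge1$. Let $S=S_m$ have density $f$ and distribution function $F$, and put $r=F/f$ on $(0,\infty)$.

**Lemma 3** *The function $r$ is nondecreasing and convex.*

**Proof:** It is nondecreasing because $F$ is log-concave. For convexity we use two facts from [12].

- A convolution $f$ of one-sided exponential densities is totally positive. That is, $\det[f(s_i-u_j)]\ge0$ for all increasing sequences $(s_i)$ and $(u_j)$ of equal length.
- For a $\sigma$-finite measure $\tau$, whenever the integrals converge absolutely,
$$\det\Big[\int f(s_i-u)g_j(u)\,d\tau(u)\Big]_{i,j\le3}=\int_{u_1<u_2<u_3}\det[f(s_i-u_l)]\,\det[g_j(u_l)]\,d\tau^{\otimes3}.$$

Let $\tau$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at zero. Take
$$g_1(u)=\mathbf 1\{u=0\},\qquad g_2(u)=\mathbf 1\{u>0\}\sum_{k=1}^{m-1}e^{-u/k},\qquad g_3(u)=\mathbf 1\{u>0\}.$$
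The three integrals $\int f(s-u)g_j(u)\,d\tau(u)$ are $f(s)$, $sf(s)$ and $F(s)$. To check the second, note that $f$ has Laplace transform $\hat f(\theta)=\prod_k(1+k\theta)^{-1}$, and
$$-\hat f'(\theta)=\hat f(\theta)\sum_k\frac{k}{1+k\theta}=\hat f(\theta)\,\hat g_2(\theta).$$

The determinant $\det[g_j(u_l)]$ is zero unless $u_1=0$, in which case it equals $g_2(u_2)-g_2(u_3)>0$. So for $0<s_1<s_2<s_3$, the matrix with rows $(f(s_i),\,s_if(s_i),\,F(s_i))$ has nonnegative determinant. Dividing each row by $f(s_i)$ gives the same for the rows $(1,s_i,r(s_i))$. This is the convexity of $r$. ■

**Lemma 4** *For $a,L>0$ there is a convex $C^1$ function $\psi$ on $(0,\infty)$, smooth where $\psi<L$, such that*
$$\psi(0+)=0,\qquad1\le\psi'\le e^{a\,r'(L)},\qquad\mathbf P(\psi(S)\le t)=e^{-a}F(t)\quad(0\le t\le L).$$

**Proof:** Let $s_0=F^{-1}(e^{-a}F(L))$. For $0<s\le s_0$ and $0\le b\le a$, define $\psi_b(s)=F^{-1}(e^bF(s))\le L$. Differentiation gives $\partial_b\psi_b=r(\psi_b)$ and $\psi_a'(s)=r(\psi_a(s))/r(s)$. Therefore
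$$\log\psi_a'(s)=\int_0^ar'(\psi_b(s))\,db .$$
By Lemma 3, this is nondecreasing in $s$ and lies in $[0,a\,r'(L)]$. Let $\psi=\psi_a$ up to $s_0$, and continue it along its tangent line. For $t\le L$, the event $\psi(S)\le t$ is the event $F(S)\le e^{-a}F(t)$, and $F(S)$ is uniform. ■

**Lemma 5** *Let $\xi:(0,\infty)\to[0,\infty)$ be $C^1$. Suppose that $\xi'(s)\,e^{s/n-\xi(s)}$ is nonnegative and nondecreasing. Then there is a convex program of dimension $n$ for which the forward law of $-\log\alpha$ is the law of $S+J\xi(S)$. Polyhedral programs approximate its probability, and its forward and posterior weight laws in total variation, arbitrarily well.*

**Proof:** Put $H(v)=\exp(-\xi(-n\log v))$ for $0<v<1$. At $s=-n\log v$ we have $H'(v)=n\xi'(s)e^{s/n-\xi(s)}$. Thus $H$ is nondecreasing and concave. The function $(x_1\cdots x_{m-1})^{1/n}$ is concave on the open cube, because its exponents are nonnegative and sum to at most one. Hence
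$$h(x)=H\big((x_1\cdots x_{m-1})^{1/n}\big)\in(0,1]$$
is concave, and is nondecreasing in each coordinate. Let $K$ be the closure of
$$\{(x,y):\ 1>x_1>\dots>x_m>0,\quad0<y_j<h(x)\ \text{ for }1\le j\le J\}.$$
This is a convex body. Its first $m$ variables behave in a forward run as in $\textsf{Sorted}_m$, and $\alpha=x_1\cdots x_{m-1}\,h(x)^J$. The first claim follows.

For the second, let $h_N$ be the minimum of $1$ and the tangent planes of $h$ at the first $N$ points of a dense sequence. Then $h_N$ is concave and nondecreasing in each coordinate, and $h_N\downarrow h$. Replacing $h$ by $h_N$ gives a polytope with the same forward law of $x$.

Condition on $x_1,\dots,x_{m-2}$. The weight is then a function $\varphi_N$ of the uniform variable $x_{m-1}$. This function is locally Lipschitz, and its derivative is positive and locally bounded away from zero. Let $\varphi$ be the corresponding function for $h$.

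When concave functions converge to a $C^1$ function, they and their one-sided derivatives converge locally uniformly. The same therefore holds for $\varphi_N\to\varphi$. By change of variables, the conditional densities of the weight converge almost everywhere on the range of $\varphi$. Scheffé's lemma and dominated convergence show that the forward weight laws converge in total variation. Since $\alpha\le1$, Equation 1 gives convergence of $Z$ and of the posterior weight laws. ■

**Lemma 6** *Let $\mu_0,\mu_1$ be the forward laws of $-\log\alpha$ for two convex programs. Suppose that $\mu_1=e^{-a}\mu_0$ on $[0,L]$, where $a>0$, and that $\delta:=e^{a-L}/Z_0\le\frac12$. Then $\log(Z_0/Z_1)\ge a-\delta$, and the posterior weight laws are within distance $2\delta$.*

**Proof:** By Equation 1, $Z_i=\int e^{-s}\,d\mu_i(s)$, and the range $s>L$ contributes at most $e^{-L}$. Hence $|e^aZ_1/Z_0-1|\le\delta$.

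The posterior laws of $-\log\alpha$ are $e^{-s}\,d\mu_i(s)/Z_i$. They agree after conditioning on $[0,L]$. Each gives the complement mass at most $e^{-L}/Z_i\le2\delta$. ■

**Proof of part (a).** Put
$$J=\lceil10\eta n\rceil,\qquad a=\varepsilon\eta^2\sqrt n,\qquad L=t_m(\varepsilon)-\eta n^2 .$$
The hypotheses imply $n\ge200^4$, $a\ge\varepsilon$ and $L>0$. By Lemmas 2 and 3,
$$a\,r'(L)\le\frac{a\,r(t_m(\varepsilon))}{\eta n^2}\le\frac{5a\,n^{3/2}}{\varepsilon\eta n^2}=5\eta .$$
The function $\psi$ of Lemma 4 therefore satisfies $0\le\psi'-1\le10\eta\le J/n$. So $\xi(s)=(\psi(s)-s)/J$ is nonnegative and convex, with $0\le\xi'\le1/n$. Both $\xi'$ and $s/n-\xi(s)$ are nondecreasing, so Lemma 5 applies.

Let program 0 correspond to the zero function and program 1 to $\xi$. Their forward laws of $-\log\alpha$ are those of $S$ and $\psi(S)$. Also, $Z_0=1/m!\ge1/n!$.

It remains to bound $\delta$ in Lemma 6. Write $t=t_n(\varepsilon)$ and $\Lambda=n(n+\log(1/\varepsilon))$, so that $\Lambda\le4t$. We have
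$$S_n\le\sum_{k=J+1}^{n-1}(k-J)E_k+J\Gamma,\qquad\Gamma=\sum_{k=1}^{n-1}E_k .$$
The first sum has the law of $S_m$. Since $\mathbf Ee^{\Gamma/2}=2^{n-1}$, the probability that $\Gamma>2n+2\log(2/\varepsilon)$ is at most $\varepsilon/2$. By Lemma 2,
$$t\le t_m(\varepsilon/2)+2J\big(n+\log(2/\varepsilon)\big)\le t_m(\varepsilon)+5n^{3/2}+23\eta\Lambda .$$
Each of $5n^{3/2}$, $\eta n^2$ and $\log n!+a+\log(20/\varepsilon)$ is at most $\eta\Lambda$. Thus $L\ge t-25\eta\Lambda$, and
$$\delta\le n!\,e^{a-L}\le\frac\varepsilon{20}\,e^{-t+26\eta\Lambda}\le\frac\varepsilon{20}\,e^{-(1-104\eta)t}.$$

Lemma 6 gives $\log(Z_0/Z_1)\ge0.95a$. For $\log\kappa\le(1-104\eta)t$, the lists of weights are within distance $2\kappa\delta\le\frac1{20}$. A sufficiently fine polyhedral approximation from Lemma 5 gives the stated constants.

**Proof of part (c).** To hide the change from forward runs as well, we switch it off where their weights typically lie. Put
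$$J=\lceil n^{3/4}\rceil,\qquad\ell=3n\log n,\qquad\rho=1+\frac J{2n}.$$
Take $\psi$ from Lemma 4 with $a=5$ and $L=n^2/4$. By Lemmas 2 and 3,
$$r'(L)\le\frac{r(t_m(\frac12))}{t_m(\frac12)-L}=O(n^{-1/2}).$$
Thus $\Delta(s)=\psi(s)-s$ is convex, with $0\le\Delta'=O(n^{-1/2})$ and $0\le\Delta(s)=O(sn^{-1/2})$. For large $n$ we have $\psi(2\ell)<L$, so $\Delta$ is smooth on $(0,2\ell]$.

Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,\ell]$ and $0$ on $[2\ell,\infty)$, with $\chi'=O(1/\ell)$ and $\chi''=O(1/\ell^2)$. Since $\chi\Delta''\ge0$,
$$|(\chi\Delta)'|=O(n^{-1/2}),\qquad(\chi\Delta)''\ge-O(n^{-3/2}).$$
Define
$$\xi_0(s)=\frac s{2n},\qquad\xi_1(s)=\frac s{2n}+\frac\rho J\,\chi(s)\Delta(s).$$
Both satisfy $n\xi_i'=\frac12+O(n^{-1/4})$ and $n^2\xi_i''\ge-O(n^{-1/4})$. For large $n$, this gives $\xi_i'>0$ and $\xi_i''+\xi_i'(1/n-\xi_i')>0$, so Lemma 5 applies. It yields two programs whose forward laws of $-\log\alpha$ are those of
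$$\rho S\qquad\text{and}\qquad\rho\big(S+\chi(S)\Delta(S)\big).$$

*Posterior weights.* For $t\le\ell$, the event $S+\chi(S)\Delta(S)\le t$ is the event $\psi(S)\le t$. Hence the second law is $e^{-5}$ times the first on $[0,\ell]$. Also,
$$Z_0=\prod_{k=1}^{m-1}(1+\rho k)^{-1}\ge(2n)^{-n}.$$
Lemma 6 applies on $[0,\ell]$ with $\delta\le e^5(2n)^nn^{-3n}\le n^{-n}$. So $\log(Z_0/Z_1)\ge5-n^{-n}$, and the posterior weight laws are within distance $2n^{-n}$.

*Forward weights.* The two variables above coincide unless $S<2\ell$. Put $d=m-1$. The joint density of $(kE_k)_{k\le d}$ is at most $1/d!$, and the set of nonnegative vectors with sum at most $2\ell$ has volume $(2\ell)^d/d!$. The forward weight laws are therefore within distance
$$F(2\ell)\le\frac{(2\ell)^d}{(d!)^2}\le\Big(\frac{2e^2\ell}{d^2}\Big)^d\le\Big(\frac{C\log n}{n}\Big)^n .$$
The last step uses $(n-d)\log n=o(n)$.

For a small enough $c$ and all $\kappa\le(cn/\log n)^n$, the combined lists are within distance $\frac1{20}$. Since $e^5>99$, sufficiently fine polyhedral approximations from Lemma 5 complete the proof. ■
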